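\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Local unanimity in housing markets with rich domains of strict preferences: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For housing markets with a fixed population and strict preferences, \citet{hz} show that Top Trading Cycles (TTC) is the only locally unanimous and strategy-proof mechanism, provided that any two objects can be ranked first and second. We give a short, self-contained proof. Its uniqueness part replaces their two nested inductions with one maximal choice, runs TTC at a single preference profile, and uses no incentive property of TTC. We also reprove their characterization by local unanimity and group strategy-proofness, which only requires that any object can be ranked first.
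\end{abstract}

\noindent\textbf{Keywords}: housing markets; top trading cycles; local unanimity; strategy-proofness

\medskip
\noindent\textbf{JEL Classification}: C71, C78, D47

\section{Introduction}

In the housing market of \citet{ss}, each of finitely many agents owns one indivisible object and may trade it for another, without money. The standard solution under strict preferences is Gale's top trading cycles (TTC) mechanism. On the domain of all strict preferences, \citet{ma} characterizes it by individual rationality, Pareto efficiency, and strategy-proofness.

\citet{hz} replace the first two of these axioms with \textit{local unanimity}: a group whose endowments suffice to give every member his first choice must be assigned those choices. They obtain two main results for a fixed population with strict preferences. If any object can be ranked first (\textit{Top-one Richness}), local unanimity and group strategy-proofness characterize TTC. If any two objects can be ranked first and second (\textit{Top-two Richness}), local unanimity and strategy-proofness do so. These are Theorems~\ref{thm:one} and~\ref{thm:two} below. The aim of this note is to prove them more simply, under the same assumptions.

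The difficulty lies in Theorem~\ref{thm:two}. Its original proof is an induction on the steps of TTC, with a hypothesis that ranges over all profiles. Inside it is a second induction, which returns agents from modified preferences to their true ones. At each stage, one checks that the earlier steps of TTC are unaffected, applies individual rationality around some of the cycles, and treats the other cycles separately.

We fix the TTC allocation $\mu$ once and never run TTC again. If a mechanism does not select $\mu$, we let as many agents as possible report ``my TTC object, then my endowment'' while the outcome still differs from $\mu$. Consider the agents who miss their TTC objects in the earliest cycle that is not carried out. Strategy-proofness forces each of them to be making the modified report and to keep his endowment. They then own exactly the objects that they rank first, which local unanimity forbids. This is the whole argument. The only fact about TTC that it needs, Lemma~\ref{lem:cycle}, is immediate from the definition. The same lemma yields Theorem~\ref{thm:one} and the group strategy-proofness of TTC, so both directions of both theorems are proved without any outside result.

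Section~\ref{sec:model} sets up the model, and Section~\ref{sec:lu} recalls local unanimity. Section~\ref{sec:main} proves the two theorems and notes that, under Top-two Richness, the argument also covers random mechanisms. We do not revisit the further results of \citet{hz} on three agents, variable populations, and weak preferences.

\paragraph{Related literature}
The ingredients of the proof are known. Lemma~\ref{lem:cycle} is the observation of \citet{rp} that the TTC allocation weakly dominates every other allocation. Reports that place the endowment directly below a target object go back to \citet{ma}. \citet{sonmez} uses such reports in a general model, fixing a core allocation and restoring true preferences one agent at a time. For coalition formation problems, \citet{takamiya} derives core selection from strategy-proofness and an analogue of local unanimity.

The only proof of Theorem~\ref{thm:two} that we know is the original one, but Ma's theorem has several short proofs \citep{svensson,anno,sethuraman,bade}. Extremal counterexamples are used by \citet{sethuraman} and, for pair efficiency, by \citet{ekici} and \citet{es}, and we borrow that idea. The short arguments of \citet{sethuraman} and \citet{es} compare two mechanisms that both satisfy the axioms. That method can be adapted to local unanimity. However, it follows two mechanisms through each change of preferences, and it identifies a mechanism with TTC only once TTC is known to be strategy-proof. Ours compares one mechanism with one fixed allocation.

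Among recent papers, \citet{gt} determine the domains on which the theorems of \citet{ma} and \citet{ekici} hold. Like \citet{hz}, they proceed through the cycles of TTC and run an induction on subsets within each. \citet{ey} characterize TTC on the unrestricted strict domain by strategy-proofness and three requirements on individuals and pairs. One of these concerns second choices and is not an instance of local unanimity.

Our contribution is the arrangement of the argument. Choosing the maximal set before the cycle removes the nested inductions and all comparisons between runs of TTC. Applying local unanimity to the agents who miss their TTC objects removes the base case and the case distinctions.

\section{The housing market model}\label{sec:model}

The set of agents is $I=\{1,\ldots,n\}$, with $n\ge2$. The set of objects is $O=\{o_1,\ldots,o_n\}$, and agent $i$ owns $o_i$. For $J\subseteq I$, write $O_J=\{o_i:i\in J\}$. A \textbf{domain} $\D$ is a set of linear orders on $O$. Agent $i$ has a preference $\succ_i\in\D$, and $o\succsim_i o'$ means that $o\succ_i o'$ or $o=o'$. We write $\succ_J=(\succ_i)_{i\in J}$.

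An \textbf{allocation} is a bijection $\mu:I\to O$, and $\mu(J)$ is the set of objects that it gives to $J$. A \textbf{mechanism} $\psi$ selects an allocation $\psi(\succ_I)$ at each profile $\succ_I\in\D^n$, in which $i$ receives $\psi_i(\succ_I)$. It is:
\begin{itemize}
\item \textbf{Strategy-proof} if $\psi_i(\succ_I)\succsim_i\psi_i(\succ'_i,\succ_{I\setminus\{i\}})$ for all $\succ_I\in\D^n$, $i\in I$, and $\succ'_i\in\D$;
\item \textbf{Group strategy-proof} if there are no $\succ_I\in\D^n$, $G\subseteq I$, and $\succ'_G\in\D^{|G|}$ such that $\psi_i(\succ'_G,\succ_{I\setminus G})\succsim_i\psi_i(\succ_I)$ for all $i\in G$, strictly for at least one.
\end{itemize}

The \textbf{TTC} mechanism works in steps until no agent remains. In each step, every remaining agent points to the owner of his favorite remaining object. At least one cycle forms, possibly of length one. Each agent in a cycle receives the endowment of the agent to whom he points, and these agents and objects leave. We identify a cycle with its set of agents.

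\begin{lemma}[\citealp{rp}]\label{lem:cycle}
Let $\mu=TTC(\succ_I)$, and let $\nu\ne\mu$ be an allocation. Some cycle $C$ of TTC at $\succ_I$ satisfies
\[
\mu(C)=O_C\quad\text{and}\quad\mu(i)\succsim_i\nu(i)\text{ for all }i\in C,\text{ strictly for at least one.}
\]
\end{lemma}

\begin{proof}
Take an earliest cycle $C$ on which $\nu$ and $\mu$ differ. Like every cycle, it satisfies $\mu(C)=O_C$. Under $\nu$, the objects that left in earlier steps go to the agents who left in those steps. So, for $i\in C$, the object $\nu(i)$ remains when $C$ forms, and $\mu(i)$ is $i$'s favorite remaining object. The preference is strict wherever $\nu(i)\ne\mu(i)$.
\end{proof}

\section{Local unanimity}\label{sec:lu}

\begin{definition}[\citealp{hz}]
At a profile $\succ_I$, a bijection $\sigma:J\to O_J$ is a \textbf{unanimously best suballocation} for the nonempty group $J\subseteq I$ if each $i\in J$ ranks $\sigma(i)$ first among all objects. A mechanism $\psi$ is \textbf{locally unanimous} if, for every $\succ_I\in\D^n$ and every such $J$ and $\sigma$, we have $\psi_i(\succ_I)=\sigma(i)$ for all $i\in J$.
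\end{definition}

In particular, an agent who ranks his endowment first keeps it.

The next proposition is the ``if'' part of both theorems. The incentive properties of TTC are due to \citet{roth} and \citet{bird}, and we include a proof only for completeness. The function $t$ in it is Gale's price system \citep{ss} with the order reversed.

\begin{proposition}\label{prop:if}
On every domain of strict preferences, TTC is locally unanimous and group strategy-proof, and hence strategy-proof.
\end{proposition}

\begin{proof}
If $J$ has a unanimously best suballocation, pointing in the first step permutes $J$. So $J$ is a union of first-step cycles, and its members receive their first choices.

Suppose that a group $G$ gains by changing the profile from $\succ_I$ to $\succ'_I=(\succ'_G,\succ_{I\setminus G})$. Let $\mu=TTC(\succ_I)$ and $\nu=TTC(\succ'_I)$, and take $C$ from Lemma~\ref{lem:cycle}. Let $t(o)$ be the step in which object $o$ leaves at $\succ'_I$, and consider $i\in C$. If $\mu(i)=\nu(i)$, then $t(\mu(i))=t(o_i)$. Otherwise $\mu(i)\succ_i\nu(i)$, so $i\notin G$ and $i$ reports $\succ_i$ at $\succ'_I$. Thus $\mu(i)$ has already left when he takes $\nu(i)$, that is, $t(\mu(i))<t(o_i)$. The second case occurs at least once, so $\sum_{i\in C}t(\mu(i))<\sum_{i\in C}t(o_i)$. This contradicts $\mu(C)=O_C$.
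\end{proof}

\section{Characterization of TTC on rich domains}\label{sec:main}

\subsection{Main results}

The first theorem assumes the following of $\D$.
\begin{itemize}
\item[] \textbf{Top-one Richness}: Each object is ranked first by some preference in $\D$.
\end{itemize}

\begin{theorem}[\citealp{hz}]\label{thm:one}
Let $\D$ satisfy Top-one Richness. A mechanism $\psi$ on $\D$ satisfies local unanimity and group strategy-proofness if and only if $\psi=TTC$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:if} gives the ``if'' part. Conversely, let $\psi$ satisfy the axioms, and suppose that $\nu=\psi(\succ_I)$ differs from $\mu=TTC(\succ_I)$. Take $C$ from Lemma~\ref{lem:cycle}. If each $i\in C$ reports a preference that ranks $\mu(i)$ first, local unanimity gives each of them $\mu(i)$. This is a profitable deviation for $C$, a contradiction.
\end{proof}

The second theorem assumes a stronger condition.
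\begin{itemize}
\item[] \textbf{Top-two Richness}: For each ordered pair $(o,o')$ of distinct objects, some preference in $\D$ ranks $o$ first and $o'$ second.
\end{itemize}

\begin{theorem}[\citealp{hz}]\label{thm:two}
Let $\D$ satisfy Top-two Richness. A mechanism $\psi$ on $\D$ satisfies local unanimity and strategy-proofness if and only if $\psi=TTC$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:if} gives the ``if'' part. Conversely, let $\psi$ satisfy the axioms, and suppose that $\psi(\succ_I)$ differs from $\mu=TTC(\succ_I)$. For each $i$, fix $\succ^*_i\in\D$ that ranks $\mu(i)$ first and, if $o_i\ne\mu(i)$, ranks $o_i$ second. Choose a maximal set $S\subseteq I$, possibly empty, such that
\[
\nu:=\psi(\succ^*_S,\succ_{I\setminus S})\ne\mu .
\]
Apply Lemma~\ref{lem:cycle} to $\nu$ and the original profile $\succ_I$ to obtain $C$. The set $J=\{i\in C:\mu(i)\succ_i\nu(i)\}$ is nonempty, and $\nu=\mu$ on $C\setminus J$. We make three observations at the profile $(\succ^*_S,\succ_{I\setminus S})$.
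\begin{enumerate}
\item[(1)] $J\subseteq S$. By maximality, an agent $i\in J\setminus S$ would obtain $\mu(i)\succ_i\nu(i)$ by reporting $\succ^*_i$, contrary to strategy-proofness.

\item[(2)] $\nu(i)=o_i$ for all $i\in J$. Agent $i$ can obtain $o_i$ by ranking it first, so (1) and strategy-proofness give $\nu(i)\succsim^*_i o_i$. Thus $\nu(i)\in\{\mu(i),o_i\}$, and $\nu(i)\ne\mu(i)$.

\item[(3)] $\mu(J)=O_J$. The set $O_J=\nu(J)$ lies in $O_C=\mu(C)$ and is disjoint from $\nu(C\setminus J)=\mu(C\setminus J)$. So it lies in $\mu(J)$, which has the same size.
\end{enumerate}
By (1) and (3), the restriction of $\mu$ to $J$ is a unanimously best suballocation at this profile. Local unanimity gives $\nu=\mu$ on $J$, a contradiction.
\end{proof}

\subsection{Role of the axioms}

Local unanimity enters the last proof twice: for a single agent in (2), and for the group $J$ at the end. Individual rationality can replace the first use. Pareto efficiency can replace the second, because $\mu(J)=\nu(J)$, so the members of $J$ can all reach their reported first choices by exchanging their assignments. The same lines therefore prove the uniqueness part of Ma's theorem under Top-two Richness.

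The group $J$ lies within one cycle of TTC at the original profile, and strategy-proofness is used only to compare an agent's assignment with an object that he can secure. This gives a more general statement at no cost. A \textbf{random mechanism} selects a lottery over allocations at each profile.

\begin{proposition}\label{prop:random}
Let $\D$ satisfy Top-two Richness, let $k\ge1$, and let $\psi$ be a random mechanism on $\D$ such that, at every profile:
\begin{enumerate}
\item[(a)] each unanimously best suballocation for a group of at most $k$ agents is carried out with probability one;
\item[(b)] if some report gives an agent the object $o$ with probability one, the other reports being fixed, then his true report gives him an object at least as good as $o$ with probability one.
\end{enumerate}
Then $\psi$ selects $TTC(\succ_I)$ with probability one at every $\succ_I\in\D^n$ at which all cycles of TTC have at most $k$ agents.
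\end{proposition}

\begin{proof}
Suppose that the conclusion fails at such a profile, and define $\mu$ and $\succ^*_i$ as before. Choose a maximal $S$ such that $\psi(\succ^*_S,\succ_{I\setminus S})$ gives positive probability to some allocation $\nu\ne\mu$. Define $C$ and $J$ from $\nu$ as before. Observation (1) follows from maximality and (b). Observation (2) follows from (b) and from (a) for a single agent. Observation (3) is unchanged. Since $|J|\le|C|\le k$, condition (a) gives $\nu=\mu$ on $J$, a contradiction.
\end{proof}

Condition (a) is a version for lotteries of the $k$-unanimity of \citet{ky}. Condition (b) holds whenever truth-telling first-order stochastically dominates every other report. Taking $k=n$, we see that under Top-two Richness, TTC is the only random mechanism that is strategy-proof in this sense and locally unanimous with probability one. \citet{donthu} extend Ma's theorem to random mechanisms on the same domains.

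\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem[Anno(2015)]{anno}
Anno, H. (2015). A short proof for the characterization of the core in housing markets. \emph{Economics Letters} 126, 66--67.

\bibitem[Bade(2019)]{bade}
Bade, S. (2019). Matching with single-peaked preferences. \emph{Journal of Economic Theory} 180, 81--99.

\bibitem[Bird(1984)]{bird}
Bird, C. G. (1984). Group incentive compatibility in a market with indivisible goods. \emph{Economics Letters} 14, 309--313.

\bibitem[Donthu et~al.(2025)]{donthu}
Donthu, S. P., S. Roy, S. Sadhukhan, and G. Sreedurga (2025). A characterization of strategy-proof probabilistic assignment rules. arXiv:2511.04142.

\bibitem[Ekici(2024)]{ekici}
Ekici, \"O. (2024). Pair-efficient reallocation of indivisible objects. \emph{Theoretical Economics} 19, 551--564.

\bibitem[Ekici and Sethuraman(2024)]{es}
Ekici, \"O. and J. Sethuraman (2024). Characterizing the TTC rule via pair-efficiency: A short proof. \emph{Economics Letters} 234, 111459.

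\bibitem[Ekici and Yenmez(2026)]{ey}
Ekici, \"O. and M. B. Yenmez (2026). Minimally rational reallocation of objects. arXiv:2609.28174.

\bibitem[Goel and Tamura(2026)]{gt}
Goel, S. and Y. Tamura (2026). TTC domains. arXiv:2501.15422, version of November 2026.

\bibitem[Hu and Zhang(2025)]{hz}
Hu, X. and J. Zhang (2025). Local unanimity in Shapley-Scarf housing markets. arXiv preprint, November 2025.

\bibitem[Kamada and Yasuda(2025)]{ky}
Kamada, Y. and Y. Yasuda (2025). Robust exchange. SSRN 5500459.

\bibitem[Ma(1994)]{ma}
Ma, J. (1994). Strategy-proofness and the strict core in a market with indivisibilities. \emph{International Journal of Game Theory} 23, 75--83.

\bibitem[Roth(1982)]{roth}
Roth, A. E. (1982). Incentive compatibility in a market with indivisible goods. \emph{Economics Letters} 9, 127--132.

\bibitem[Roth and Postlewaite(1977)]{rp}
Roth, A. E. and A. Postlewaite (1977). Weak versus strong domination in a market with indivisible goods. \emph{Journal of Mathematical Economics} 4, 131--137.

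\bibitem[Sethuraman(2016)]{sethuraman}
Sethuraman, J. (2016). An alternative proof of a characterization of the TTC mechanism. \emph{Operations Research Letters} 44, 107--108.

\bibitem[Shapley and Scarf(1974)]{ss}
Shapley, L. and H. Scarf (1974). On cores and indivisibility. \emph{Journal of Mathematical Economics} 1, 23--37.

\bibitem[S\"onmez(1999)]{sonmez}
S\"onmez, T. (1999). Strategy-proofness and essentially single-valued cores. \emph{Econometrica} 67, 677--689.

\bibitem[Svensson(1999)]{svensson}
Svensson, L.-G. (1999). Strategy-proof allocation of indivisible goods. \emph{Social Choice and Welfare} 16, 557--567.

\bibitem[Takamiya(2013)]{takamiya}
Takamiya, K. (2013). Coalitional unanimity versus strategy-proofness in coalition formation problems. \emph{International Journal of Game Theory} 42, 115--130.

\end{thebibliography}

\end{document}
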